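\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\T}{\mathfrak{T}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\Lp}{\mathfrak{L}}
\newcommand{\Pp}{\mathfrak{P}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\Qs}{\widetilde{Q}_{\alpha}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Br}{Br}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Lower semicontinuity of the disturbance of quantum
divergences: positive maps and the R\'enyi family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is shown that the loss of the sandwiched R\'enyi trace function of order
$\alpha\in(1,2]$ under a positive trace-non-increasing map is lower semicontinuous,
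jointly in the pair of operators and in the map, on the set where the output value is
finite. The same is proved for the relative entropy and, for completely positive maps,
for the Petz trace function of order $\alpha\in(1,2)$. At a pair with finite divergence
the semicontinuity is uniform over all the maps considered. This extends Shirokov's
theorem on the relative entropy disturbance by quantum operations.

The list is complete within the $\alpha$-$z$ family with $\alpha>1$: for every other
trace function in this family the property fails already for a finite-dimensional
partial trace. It also fails for the Belavkin--Staszewski entropy and for the
logarithmic R\'enyi divergences of order $\alpha>1$.
\end{abstract}

\tableofcontents

\section{Introduction}

A quantum divergence $F(\rho\|\sigma)$ quantifies how well two positive trace class
operators can be distinguished. The loss of distinguishability caused by a map $\Phi$
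is measured by the \emph{disturbance}
\begin{equation}\label{dist}
\Delta^F_{\Phi}(\rho,\sigma)\doteq F(\rho\|\sigma)-F(\Phi(\rho)\|\Phi(\sigma)),
\end{equation}
which is defined when the second term is finite. The usual divergences are lower
semicontinuous but not continuous, so there is no a priori reason for this difference
to be semicontinuous.

Nevertheless, Shirokov \cite[Theorem 1]{Sh} proved that if $F$ is the quantum relative
entropy $D$, then the function (\ref{dist}) is lower semicontinuous in
$(\rho,\sigma,\Phi)$, where $\Phi$ runs over quantum operations with the topology of
strong convergence. Hence quantum operations cannot enlarge a discontinuity jump of
$D$, which strengthens his earlier result on preservation of convergence \cite{REC}.
The proof uses the Stinespring dilation, and so needs complete positivity. It also uses
Donald's identity, which is specific to $D$. In \cite[Section 5]{Sh} it is asked whether
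the theorem holds for other divergences, in particular for the R\'enyi and the
Belavkin--Staszewski relative entropies.

In this article we strengthen the theorem and answer this question for the
Belavkin--Staszewski entropy and for the R\'enyi trace functions \cite{AD}
\begin{equation}\label{Qaz}
Q_{\alpha,z}(\rho\|\sigma)=
\Tr\Big(\sigma^{\frac{1-\alpha}{2z}}\rho^{\frac{\alpha}{z}}
\sigma^{\frac{1-\alpha}{2z}}\Big)^{z},\qquad \alpha>1,\ z>0.
\end{equation}
They include the sandwiched function $\Qs=Q_{\alpha,\alpha}$ \cite{MDSFT,WWY} and the
Petz function $Q_\alpha=Q_{\alpha,1}$ \cite{Petz}. Theorem \ref{main} establishes the
joint lower semicontinuity of the disturbance, in separable Hilbert spaces, in three
cases:
\begin{itemize}
\item[(a)] $F=D$, and $\Phi$ is positive and trace-non-increasing;
\item[(b)] $F=\Qs$ with $1<\alpha\le2$, and $\Phi$ is positive and
trace-non-increasing;
\item[(c)] $F=Q_\alpha$ with $1<\alpha<2$, and $\Phi$ is a quantum operation.
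\end{itemize}
It is derived from an inequality in which the maps are not required to converge. As a
result, at a pair with finite divergence the semicontinuity is uniform over all maps
and all output systems. In case (a) we give an explicit modulus.

Theorem \ref{sharp} shows that no other function (\ref{Qaz}) has a lower semicontinuous
disturbance under all channels. By contrast, $Q_{\alpha,z}$ is monotone under channels in
the whole region $\max\{\alpha/2,\alpha-1\}\le z\le\alpha$ \cite{Zhang}. Thus the
semicontinuity selects two line segments in this two-dimensional region. In particular,
it fails for the sandwiched function with $\alpha>2$ and for the Petz function with
$\alpha=2$. We also show that it fails for the Belavkin--Staszewski entropy, and that
$Q_{\alpha,z}$ cannot be replaced by its logarithm.

Let us indicate what is taken from earlier work. The nonnegativity of the disturbance
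under positive maps is due to M\"uller-Hermes and Reeb \cite{MHR}, who built on
\cite{Beigi}, and, for $\Qs$ in infinite dimensions, to Jen\v{c}ov\'a \cite{Jen}.
Case (a) is a short consequence of Frenkel's integral formula \cite{Fr}. This formula has
been used before to obtain continuity bounds \cite{BLT}. It has also been extended to von
Neumann algebras \cite{CFLS,HMT}, and divergences defined by such integrals are shown to
be lower semicontinuous in \cite{HMT}. Case (c) rests on the standard resolvent and
variational representations of quasi-entropies \cite{Petz,Kos,Hiai}.

The main new parts are case (b) and Theorem \ref{sharp}. In case (b) we do not use a
decomposition of $F$ into continuous monotone functions. Instead we transport a test
operator of the Frank--Lieb variational formula \cite{FL} from the input to the output,
in such a way that its norm stays under control and its error does not grow.

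\section{Preliminaries}

\subsection{Basic notations}

All Hilbert spaces are separable. We write $\B(\Hs)$ for the bounded operators,
$\Lp_p(\Hs)$ for the Schatten class with the norm $\|\cdot\|_p$, and
$\T(\Hs)=\Lp_1(\Hs)$. Their positive cones are $\B_+(\Hs)$, $\Lp_p^+(\Hs)$ and
$\T_+(\Hs)$.

A positive trace-non-increasing linear map $\Phi:\T(\Hs_A)\to\T(\Hs_B)$ will be called a
\emph{positive operation}. It is a \emph{quantum operation} if it is completely positive.
Positive operations do not increase the trace norm of Hermitian operators. They are
equipped with the topology of strong convergence, that is, of pointwise convergence in
the trace norm. This topology is metrizable, since the maps are uniformly bounded and
$\T(\Hs_A)$ is separable.

Let $\Pp(\Hs)=\T_+(\Hs)\times\T_+(\Hs)$. For a pair $x=(\rho,\sigma)$ we put
\[
\|x\|=\max\{\|\rho\|_1,\|\sigma\|_1\},\qquad
\Phi x=(\Phi(\rho),\Phi(\sigma)),\qquad F(x)=F(\rho\|\sigma).
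\]

We will use the Birman--Koplienko--Solomyak inequality \cite{BKS,Ando}
\begin{equation}\label{BKS}
\|X^\theta-Y^\theta\|_{p/\theta}\le\|X-Y\|_p^{\theta},\qquad
X,Y\in\Lp_p^+(\Hs),\quad p\ge1,\quad 0<\theta\le1.
\end{equation}

For a Hermitian operator $Z\in\Lp_p(\Hs)$, $1\le p<\infty$, with positive part $Z_+$, let
$e_p(Z)=\Tr (Z_+)^p$. If $1/p+1/p'=1$, then
\[
e_p(Z)^{1/p}=\sup\{\Tr ZW\mid W\ge0,\ \|W\|_{p'}\le1\}.
\]
So $e_p^{1/p}$ is nondecreasing in the operator order and $1$-Lipschitz in
$\|\cdot\|_p$. Call a real-linear map $T$ between the Hermitian parts of two classes
$\Lp_p$ a \emph{positive $p$-contraction} if $TX\ge0$ and $\|TX\|_p\le\|X\|_p$ for all
$X\ge0$. For such a map $TZ\le T(Z_+)$, and hence
\begin{equation}\label{e-mon}
e_p(TZ)\le e_p(Z).
\end{equation}
Compressions are positive $p$-contractions. Therefore
\begin{equation}\label{e-app}
e_p(P_kZP_k)\nearrow e_p(Z)
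\end{equation}
for any sequence of projectors $P_k$ increasing strongly to $I$.

For $1<\alpha<2$ put $\kappa=\pi^{-1}\sin\pi(\alpha-1)$, so that
\begin{equation}\label{power}
v^{\alpha-1}=\kappa\int_0^\infty\frac{v}{v+t}\,t^{\alpha-2}\,dt,\qquad v\ge0.
\end{equation}

\subsection{The divergences}

By $D$ we denote Lindblad's extension of the relative entropy to $\Pp(\Hs)$, formally
$D(\rho\|\sigma)=\Tr(\rho\ln\rho-\rho\ln\sigma+\sigma-\rho)$ \cite{Lin}. Frenkel's formula
\cite{Fr}, written as in \cite{HT}, states that
\begin{equation}\label{Frenkel}
D(\rho\|\sigma)=\int_1^\infty e_1(\rho-\gamma\sigma)\frac{d\gamma}{\gamma}
+\int_1^\infty e_1(\sigma-\gamma\rho)\frac{d\gamma}{\gamma^2}
\end{equation}
for positive semidefinite matrices. It remains true on $\Pp(\Hs)$. Indeed, apply it to the
compressions of $\rho$ and $\sigma$ by finite rank projectors $P_k\nearrow I$. The left side
tends to $D(\rho\|\sigma)$ by \cite[Lemma 4]{Lin}. The right side converges by
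(\ref{e-app}) and the monotone convergence theorem.

Let $\{\varphi_i\}$ and $\{\psi_j\}$ be orthonormal bases of eigenvectors of $\rho$ and
$\sigma$, with eigenvalues $r_i$ and $s_j$, and let
$w_{ij}=|\langle\varphi_i|\psi_j\rangle|^2$. The \emph{Petz function} of order $\alpha>1$ is
\begin{equation}\label{Petz-def}
Q_\alpha(\rho\|\sigma)=\sum_{i,j:\ r_iw_{ij}>0}r_i^\alpha s_j^{1-\alpha}w_{ij},
\qquad 0^{1-\alpha}\doteq+\infty.
\end{equation}

For $\alpha>1$ put $\beta=\alpha/(\alpha-1)$, so that $(\alpha-1)(\beta-1)=1$, and let
\[
\Gamma_\sigma(X)=\sigma^{\frac1{2\beta}}X\sigma^{\frac1{2\beta}}.
\]
By H\"older's inequality, $\Gamma_\sigma$ maps $\B(\Hs)$ into $\Lp_\beta(\Hs)$ and
$\Lp_\alpha(\Hs)$ into $\T(\Hs)$. It is injective on the operators supported by
$\supp\sigma$. If $\rho=\Gamma_\sigma(M)$ for some $M\in\Lp_\alpha^+(\Hs)$ supported by
$\supp\sigma$, the \emph{sandwiched function} is $\Qs(\rho\|\sigma)=\Tr M^\alpha$.
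Otherwise $\Qs(\rho\|\sigma)=+\infty$ \cite{Jen}. For every positive operation $\Phi$,
\begin{equation}\label{DPI}
\Qs(\Phi x)\le\Qs(x).
\end{equation}
This is proved in \cite{Jen} for positive trace-preserving maps (for matrices see
\cite[Theorem 2]{MHR}). The general case follows by considering the map
$\rho\mapsto\Phi(\rho)\oplus(\Tr\rho-\Tr\Phi(\rho))$, since $\Qs$ is nonnegative and
additive over direct sums.

For $H\in\B_+(\Hs)$ consider the functional from the variational formula of \cite{FL}:
\[
\Lambda(H;x)=\alpha\Tr H\rho-(\alpha-1)\Tr[\Gamma_\sigma(H)]^\beta .
\]
If $\rho=\Gamma_\sigma(M)$, then $\Tr H\rho=\Tr\Gamma_\sigma(H)M$. So the inequalities of
H\"older and Young give
\begin{equation}\label{Young}
\Lambda(H;x)\le\Qs(x).
\end{equation}
If $\Tr\sigma,\Tr\varsigma\le m$, then H\"older's inequality and (\ref{BKS}) give
\begin{equation}\label{Gamma-est}
\|\Gamma_\sigma(H)\|_\beta\le m^{\frac1\beta}\|H\|,\qquad
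\|\Gamma_\sigma(H)-\Gamma_\varsigma(H)\|_\beta
\le2\|H\|\,(m\|\sigma-\varsigma\|_1)^{\frac1{2\beta}}.
\end{equation}
Thus $\Lambda$ is uniformly continuous in $(H,x)$ on norm bounded sets, with a modulus
that does not depend on $\Hs$.

The general function (\ref{Qaz}) will be needed only for matrices. Powers are taken on
the support, and $Q_{\alpha,z}(\rho\|\sigma)=+\infty$ unless
$\supp\rho\subseteq\supp\sigma$.

\section{The main results}

\subsection{Lower semicontinuity of the disturbance}

We call a map \emph{admissible} if it is a positive operation in cases (a) and (b) below,
and if it is a quantum operation in case (c).

\begin{theorem}\label{main}
Let $F$ be one of the following functions:
\[
\textup{(a)}\ \ D;\qquad
\textup{(b)}\ \ \Qs,\ 1<\alpha\le2;\qquad
\textup{(c)}\ \ Q_\alpha,\ 1<\alpha<2 .
\]

\textup{A)} Let $x_n\to x_0$ in $\Pp(\Hs_A)$. Let $\Phi_n$ be arbitrary admissible maps
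from $A$ to arbitrary systems $B_n$ such that $F(\Phi_nx_n)<+\infty$. If
$y_n\in\Pp(\Hs_{B_n})$ and $\|\Phi_nx_n-y_n\|\to0$, then
\begin{equation}\label{main-ineq}
\liminf_{n\to\infty}\big[\Delta^F_{\Phi_n}(x_n)+F(y_n)\big]\ge F(x_0).
\end{equation}
The value $F(x_0)=+\infty$ is allowed.

\textup{B)} The function $(x,\Phi)\mapsto\Delta^F_\Phi(x)$ is lower semicontinuous on the
set of all $x\in\Pp(\Hs_A)$ and admissible $\Phi:A\to B$ with $F(\Phi x)<+\infty$, where
the maps carry the topology of strong convergence.

\textup{C)} If $F(x_0)<+\infty$, then for each $\eta>0$ there is $\varepsilon>0$ such that
\[
\Delta^F_\Phi(x)\ge\Delta^F_\Phi(x_0)-\eta
\]
for all admissible maps $\Phi$ from $A$ to any system and all $x$ with
$\|x-x_0\|\le\varepsilon$ and $F(\Phi x)<+\infty$.
\end{theorem}

Theorem 1 in \cite{Sh} is claim B in case (a), restricted to completely positive maps.

\begin{proof}
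A) In cases (a) and (c) we will find decompositions $F=G_k+R_k$, $k\in\mathbb N$, with
the following properties:
\begin{itemize}
\item $G_k$ is finite and uniformly continuous on bounded sets, with a modulus that does
not depend on the Hilbert space;
\item $0\le R_k(\Phi x)\le R_k(x)$ for every admissible map $\Phi$;
\item $G_k\to F$ pointwise.
\end{itemize}
This is sufficient. The second property gives
\[
\Delta^F_{\Phi_n}(x_n)+F(y_n)\ge G_k(x_n)-G_k(\Phi_nx_n)+G_k(y_n).
\]
By the first property the right side tends to $G_k(x_0)$. Letting $k\to\infty$ we
obtain (\ref{main-ineq}).

\smallskip
\emph{Case (a).} For $k,l\ge1$ let $G_{k,l}$ be the right side of (\ref{Frenkel}) with
the first integral taken over $[1,k]$ and the second over $[1,l]$. This function is
Lipschitz with constant
\begin{equation}\label{Lip}
\int_1^k\frac{1+\gamma}{\gamma}\,d\gamma+\int_1^l\frac{1+\gamma}{\gamma^2}\,d\gamma
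\le k+\ln(kl).
\end{equation}
Positive operations are positive $1$-contractions. By (\ref{e-mon}) they do not increase
the nonnegative remainder $D-G_{k,l}$. So we may take $G_k=G_{k,k}$.

\smallskip
\emph{Case (c).} It follows from (\ref{power}) and (\ref{Petz-def}) that
\[
Q_\alpha(x)=\kappa\int_0^\infty g_t(x)\,t^{\alpha-2}dt,\qquad
g_t(x)=\sum_{i,j:\ r_i>0}\frac{r_i^2\,w_{ij}}{r_i+ts_j}\in[0,\Tr\rho].
\]
We have
\begin{equation}\label{g-var}
g_t(x)=\sup_{Y\in\B(\Hs)}\big\{2\,\mathrm{Re}\Tr\rho Y-\Tr\rho YY^*-t\Tr\sigma Y^*Y\big\}.
\end{equation}
Indeed, in terms of $Y_{ij}=\langle\varphi_i|Y|\psi_j\rangle$ the expression in braces is
\[
\sum_{i,j}\big[2r_i\,\mathrm{Re}\big(Y_{ij}\langle\psi_j|\varphi_i\rangle\big)
-(r_i+ts_j)|Y_{ij}|^2\big].
\]
The maxima of the separate terms add up to $g_t(x)$, and this value is approached by
operators with finitely many nonzero entries $Y_{ij}$. The dual of a quantum operation
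satisfies the Schwarz inequality $\Phi^*(Y)^*\Phi^*(Y)\le\Phi^*(Y^*Y)$. Applying it to
$Y$ and to $Y^*$, we see from (\ref{g-var}) that $g_t(\Phi x)\le g_t(x)$.

To estimate the continuity of $g_t$, use the Fourier integral
\[
\frac{rs}{r+s}=\frac{\sqrt{rs}}{2\cosh(\frac12\ln\frac rs)}
=\int_{\mathbb R}r^{\frac12+iu}s^{\frac12-iu}\frac{du}{2\cosh\pi u},\qquad r,s>0.
\]
It shows that
\[
g_t(x)=\Tr\rho-\int_{\mathbb R}
\Tr\big[\rho^{\frac12+iu}(t\sigma)^{\frac12-iu}\big]\frac{du}{2\cosh\pi u}.
\]
The function $v\mapsto v^{1+2iu}$ on $[0,\infty)$ has Lipschitz constant $|1+2iu|$.
Computing the Hilbert--Schmidt norm from the matrix elements between eigenbases of
$\rho$ and $\varrho$, and using (\ref{BKS}), we get
\[
\|\rho^{\frac12+iu}-\varrho^{\frac12+iu}\|_2
\le|1+2iu|\,\|\rho^{\frac12}-\varrho^{\frac12}\|_2
\le|1+2iu|\,\|\rho-\varrho\|_1^{1/2}.
\]
Hence, with an absolute constant $C$,
\[
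|g_t(x)-g_t(y)|\le\|x-y\|+C\sqrt{tm\|x-y\|}\qquad\text{if }\ \|x\|,\|y\|\le m .
\]
So $G_k=\kappa\int_0^kg_t\,t^{\alpha-2}dt$ has the three required properties.

\smallskip
\emph{Case (b).} Fix a real number $r<\Qs(x_0)$. By Lemma \ref{test} below there are
$c>0$ and operators $H_n\in\B_+(\Hs_A)$ such that
\begin{equation}\label{test-prop}
[\Gamma_{\sigma_n}(H_n)]^{\beta-1}\le c\,\sigma_n^{1/\alpha}\ \ \text{for all }n,
\qquad \lim_{n\to\infty}\Lambda(H_n;x_n)>r,
\end{equation}
where $x_n=(\rho_n,\sigma_n)$. Lemma \ref{transfer} below then provides operators
$H_n'\in\B_+(\Hs_{B_n})$ with $\|H'_n\|\le c^{\alpha-1}$ and
\[
\Delta^F_{\Phi_n}(x_n)\ge\Lambda(H_n;x_n)-\Lambda(H_n';\Phi_nx_n).
\]
Together with (\ref{Young}) this gives
\[
\Delta^F_{\Phi_n}(x_n)+\Qs(y_n)\ge
\Lambda(H_n;x_n)+\big[\Lambda(H_n';y_n)-\Lambda(H_n';\Phi_nx_n)\big].
\]
The norms of $H_n'$, $y_n$ and $\Phi_nx_n$ are bounded, so the expression in square
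brackets tends to zero by (\ref{Gamma-est}). Thus the left side of (\ref{main-ineq})
exceeds $r$. Since $r<\Qs(x_0)$ is arbitrary, (\ref{main-ineq}) follows.

\smallskip
B) Let $(x_n,\Phi_n)\to(x_0,\Phi_0)$ within the given set. Then
\[
\|\Phi_nx_n-\Phi_0x_0\|\le\|x_n-x_0\|+\|\Phi_nx_0-\Phi_0x_0\|\to0 .
\]
Apply claim A with $y_n=\Phi_0x_0$ and subtract the finite number $F(\Phi_0x_0)$.

\smallskip
C) In all three cases admissible maps do not increase $F$, so $\Delta^F_\Phi(x_0)$ is
defined and finite. If the claim failed for some $\eta$, there would be $x_n\to x_0$ and
admissible maps $\Phi_n$ with
$\Delta^F_{\Phi_n}(x_n)+F(\Phi_nx_0)<F(x_0)-\eta$. This contradicts claim A with
$y_n=\Phi_nx_0$.
\end{proof}

\begin{lemma}\label{test}
Let $\alpha>1$, let $x_n=(\rho_n,\sigma_n)\to x_0$ in $\Pp(\Hs)$, and let $r<\Qs(x_0)$.
Then there are $c>0$ and $H_n\in\B_+(\Hs)$ for which \textup{(\ref{test-prop})} holds.
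\end{lemma}

\begin{proof}
Take $H\in\B_+(\Hs)$, $b\ge0$ and a number $\delta>0$ outside the spectrum of $\sigma_0$.
Let $P_n$ be the spectral projector of $\sigma_n$ for the interval $(\delta,+\infty)$, and
put
\[
H_n=P_nHP_n+b(I-P_n),\qquad n\ge0 .
\]
The operator $[\Gamma_{\sigma_n}(H_n)]^{\beta-1}$ commutes with $P_n$. Note that
$(\beta-1)/\beta=1/\alpha$. On the range of $I-P_n$ this operator equals
$b^{\beta-1}\sigma_n^{1/\alpha}$. On the range of $P_n$ its norm is at most
$\|H\|^{\beta-1}\|\sigma_n\|^{1/\alpha}$, while $\sigma_n^{1/\alpha}\ge\delta^{1/\alpha}$
there. So the first condition in (\ref{test-prop}) holds with $c$ independent of $n$.

By the choice of $\delta$, $P_n\to P_0$ in the operator norm. Hence
$\Lambda(H_n;x_n)\to\Lambda(H_0;x_0)$. It remains to choose $H$, $b$ and $\delta$ so that
$\Lambda(H_0;x_0)>r$. As $\delta\to0$, the finite rank projector $P_0$ increases to the
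projector $P$ onto $\supp\sigma_0$.

Suppose that $\Tr(I-P)\rho_0>0$, and take $H=0$. Then
\[
\Lambda(H_0;x_0)=\alpha b\Tr(I-P_0)\rho_0-(\alpha-1)b^\beta\Tr(I-P_0)\sigma_0,
\]
which tends to $\alpha b\Tr(I-P)\rho_0$ as $\delta\to0$. It suffices to choose first a
large $b$ and then a small $\delta$.

Suppose now that $\rho_0=P\rho_0P$. Take $b=0$. The map $\Gamma_{\sigma_0}$ is a bijection
of the cone of positive operators on the range of $P_0$. Define $M_\delta$ and $H$ in this
cone by
\[
\Gamma_{\sigma_0}(M_\delta)=P_0\rho_0P_0,\qquad \Gamma_{\sigma_0}(H)=M_\delta^{\alpha-1}.
\]
Then $H_0=H$ and $\Lambda(H_0;x_0)=\Tr M_\delta^\alpha$. Assume that
$\Tr M_\delta^\alpha\le r$ for all $\delta$. Since $\Lp_\alpha$ is reflexive, $M_\delta$
converges weakly along some sequence $\delta\to0$. The limit $M$ satisfies $M=PMP\ge0$,
$\Gamma_{\sigma_0}(M)=\rho_0$ and $\Tr M^\alpha\le r$. This contradicts the inequality
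$r<\Qs(x_0)$.
\end{proof}

The next two lemmas use the Bregman divergence of the function $\Tr M^\alpha$:
\[
\Br(M,N)=\Tr M^\alpha-\alpha\Tr N^{\alpha-1}M+(\alpha-1)\Tr N^\alpha,
\qquad M,N\in\Lp_\alpha^+(\Hs).
\]

\begin{lemma}\label{transfer}
Let $1<\alpha\le2$, let $\Phi:A\to B$ be a positive operation, and let $x=(\rho,\sigma)$
satisfy $\Qs(\Phi x)<+\infty$. If $H\in\B_+(\Hs_A)$ and
$[\Gamma_\sigma(H)]^{\beta-1}\le c\,\sigma^{1/\alpha}$, then there is $H'\in\B_+(\Hs_B)$
such that $\|H'\|\le c^{\alpha-1}$ and
\[
\Qs(x)-\Qs(\Phi x)\ge\Lambda(H;x)-\Lambda(H';\Phi x).
\]
\end{lemma}

\begin{proof}
We may assume that $\Qs(x)<+\infty$. Then $\rho=\Gamma_\sigma(M)$ with
$\Qs(x)=\Tr M^\alpha$. Put $\sigma'=\Phi(\sigma)$. For $X\in\Lp_\alpha^+(\Hs_A)$,
inequality (\ref{DPI}) gives
\[
\Qs(\Phi(\Gamma_\sigma(X))\|\sigma')\le\Qs(\Gamma_\sigma(X)\|\sigma)\le\Tr X^\alpha .
\]
So there is a unique operator $TX\in\Lp_\alpha^+(\Hs_B)$ supported by $\supp\sigma'$ such
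that
\[
\Gamma_{\sigma'}(TX)=\Phi(\Gamma_\sigma(X)),
\]
and $\|TX\|_\alpha\le\|X\|_\alpha$. By uniqueness, $T$ is additive and positively
homogeneous. Hence it extends to a positive $\alpha$-contraction (this is the contraction
underlying \cite{Beigi,MHR,Jen}). By construction,
\[
T(\sigma^{1/\alpha})=(\sigma')^{1/\alpha},\qquad
\Phi(\rho)=\Gamma_{\sigma'}(TM),\qquad \Qs(\Phi x)=\Tr(TM)^\alpha .
\]

Let $N=[\Gamma_\sigma(H)]^{\beta-1}\in\Lp^+_\alpha(\Hs_A)$, so that
$N^{\alpha-1}=\Gamma_\sigma(H)$. The hypothesis implies
$TN\le c\,(\sigma')^{1/\alpha}$. Since $0<\alpha-1\le1$, the L\"owner--Heinz inequality
gives $(TN)^{\alpha-1}\le c^{\alpha-1}(\sigma')^{1/\beta}$. By Douglas' factorization
lemma,
\[
(TN)^{\alpha-1}=\Gamma_{\sigma'}(H')\quad\text{for some }H'\text{ with }\
0\le H'\le c^{\alpha-1}I .
\]
Comparing the definitions of $\Br$ and $\Lambda$, we find
\[
\Br(M,N)=\Qs(x)-\Lambda(H;x),\qquad
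\Br(TM,TN)=\Qs(\Phi x)-\Lambda(H';\Phi x).
\]
The assertion now follows from Lemma \ref{Bregman}.
\end{proof}

\begin{lemma}\label{Bregman}
If $1<\alpha\le2$ and $T$ is a positive $\alpha$-contraction, then
$\Br(TM,TN)\le\Br(M,N)$ for all $M,N\in\Lp_\alpha^+(\Hs)$.
\end{lemma}

The joint convexity of $\Br$ for these values of $\alpha$ is known \cite{CT,PV}. The proof
below uses an analogue of Frenkel's formula. For related representations and eigenvalue
counting arguments see \cite{Fr,Hein,YG}.

\begin{proof}
Put $X=M-N$ and $N_u=(1-u)N+uM$. If $\alpha=2$, then $\Br(M,N)=e_2(X)+e_2(-X)$, and
(\ref{e-mon}) applies. For $1<\alpha<2$ the assertion follows from (\ref{e-mon}) and the
identity
\begin{equation}\label{Br-int}
\Br(M,N)=2\kappa\int_0^1(1-u)\int_0^\infty\gamma^{1-\alpha}
\sum_{\pm}e_\alpha(\pm X-\gamma N_u)\,d\gamma\,du,
\end{equation}
which we now prove.

First let $M$ and $N$ be positive definite matrices, and let $h(u)=\Tr N_u^\alpha$. By
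Taylor's formula, $\Br(M,N)=\int_0^1(1-u)h''(u)\,du$. Differentiating
$h'(u)=\alpha\Tr XN_u^{\alpha-1}$ with the help of (\ref{power}), we obtain
\[
h''(u)=\alpha\kappa\int_0^\infty t^{\alpha-1}\Tr Y_t^2\,dt,\qquad
Y_t=(N_u+tI)^{-1/2}X(N_u+tI)^{-1/2}.
\]
Let $\nu(Z)$ be the number of positive eigenvalues of a Hermitian matrix $Z$. By
Sylvester's law of inertia,
\[
\Tr Y_t^2=\sum_\pm\int_0^\infty2\gamma\,\nu(\pm Y_t-\gamma I)\,d\gamma
=\sum_\pm\int_0^\infty2\gamma\,\nu(\pm X-\gamma N_u-\gamma tI)\,d\gamma .
\]
Summation over the eigenvalues of $Z$ shows that
\[
\int_0^\infty t^{\alpha-1}\nu(Z-\gamma tI)\,dt=\frac{e_\alpha(Z)}{\alpha\gamma^\alpha}.
\]
All the integrands are nonnegative, so we may integrate over $t$ first. This gives
(\ref{Br-int}).

For positive semidefinite matrices apply (\ref{Br-int}) to $M+\varepsilon I$ and
$N+\varepsilon I$. As $\varepsilon\searrow0$ the integrand increases to the required one,
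and the monotone convergence theorem applies.

For general $M,N\in\Lp_\alpha^+(\Hs)$ apply (\ref{Br-int}) to $P_kMP_k$ and $P_kNP_k$,
where $P_k\nearrow I$ are finite rank projectors. The left side converges, because $\Br$
is continuous in $\|\cdot\|_\alpha$ by (\ref{BKS}) and H\"older's inequality. The right
side converges by (\ref{e-app}) and the monotone convergence theorem.
\end{proof}

\subsection{The exact range of parameters}

\begin{theorem}\label{sharp}
Let $\alpha>1$, $z>0$ and $F=Q_{\alpha,z}$. Let $\Theta$ be the partial trace from
$\mathbb C^3\otimes\mathbb C^2$ to $\mathbb C^3$. The function $\Delta^F_\Theta$ is lower
semicontinuous on the set of pairs of states $x$ with $F(\Theta x)<+\infty$ if and only if
\[
z=\alpha\le2\qquad\text{or}\qquad z=1,\ \ \alpha<2 .
\]
\end{theorem}

Thus, within this family, semicontinuity for one finite-dimensional channel already
implies all the claims of Theorem \ref{main}.

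\begin{proof}
Sufficiency follows from Theorem \ref{main}. Assume that $\Delta^F_\Theta$ is lower
semicontinuous on the stated set. Since
$F(\lambda\rho\|\mu\sigma)=\lambda^\alpha\mu^{1-\alpha}F(\rho\|\sigma)$ for
$\lambda,\mu>0$, states may be replaced here by arbitrary nonzero positive operators. Put
$p=\alpha/z$ and $q=(\alpha-1)/z$.

We work in $\mathbb C^d\oplus\mathbb C\subseteq\mathbb C^3$, where $d=1$ or $d=2$. Take
positive definite $d\times d$ matrices $\rho$ and $\sigma$, a column $b\in\mathbb C^d$ and
a number $c$ such that
\[
\Omega=\begin{pmatrix}\rho&b\\ b^*&c\end{pmatrix}\ge0 .
\]
For $\delta\ge0$ let $S=I_d\oplus\delta$ and
\[
x_\delta(\Omega,\sigma)=\big(S\Omega S,\ \sigma\oplus\delta^{2/q}\big).
\]
This pair is continuous in $\delta$ and affine in $(\Omega,\sigma)$, and $F(x_\delta)$ is
finite for all $\delta\ge0$. We have $F(x_0)=F(\rho\|\sigma)$. With
$\hat\sigma=\sigma\oplus1$,
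\begin{equation}\label{F-delta}
F(x_\delta)=\Tr\big(\hat\sigma^{-q/2}S^{-1}(S\Omega S)^pS^{-1}\hat\sigma^{-q/2}\big)^z,
\qquad\delta>0 .
\end{equation}
Define the jump $J(\Omega,\sigma)=\lim_{\delta\to0^+}F(x_\delta)-F(x_0)$. The limit
exists, possibly as $+\infty$, in all the cases considered below.

For two such families $x^i_\delta=x_\delta(\Omega_i,\sigma_i)$, $i=1,2$, we have
\[
\Delta^F_\Theta\big(\tfrac12x^1_\delta\oplus\tfrac12x^2_\delta\big)
=\tfrac12F(x^1_\delta)+\tfrac12F(x^2_\delta)
-F\big(\tfrac12x^1_\delta+\tfrac12x^2_\delta\big).
\]
So the lower semicontinuity at $\delta=0$ implies
\begin{equation}\label{J-conv}
J\big(\tfrac12(\Omega_1+\Omega_2),\tfrac12(\sigma_1+\sigma_2)\big)
\le\tfrac12J(\Omega_1,\sigma_1)+\tfrac12J(\Omega_2,\sigma_2)
\end{equation}
whenever the two jumps on the right are finite.

\smallskip
\emph{The case $p<1$.} Let $d=1$, $\sigma=1$ and
$\Omega_\pm=\left(\begin{smallmatrix}1&\pm1\\ \pm1&1\end{smallmatrix}\right)$. Since
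$(S\Omega_\pm S)^p=(1+\delta^2)^{p-1}S\Omega_\pm S$, we get $J(\Omega_\pm,1)=2^z-1$. For
the midpoint $\Omega=I$ we have $F(x_\delta)=1+\delta^{2(p-1)z}\to+\infty$. This
contradicts (\ref{J-conv}).

\smallskip
\emph{The case $p=1$.} Here $z=\alpha$. For $d=1$ and $\sigma=1$, formula (\ref{F-delta})
gives $J(\Omega,1)=\Tr\Omega^\alpha-\rho^\alpha$. For $a>1$ take
\[
\Omega_1=\begin{pmatrix}2&2\\2&2\end{pmatrix},\qquad
\Omega_2=\begin{pmatrix}2a-2&0\\0&0\end{pmatrix}.
\]
Then $J(\Omega_2,1)=0$. The midpoint
$\left(\begin{smallmatrix}a&1\\1&1\end{smallmatrix}\right)$ dominates the rank one matrix
$\left(\begin{smallmatrix}a&1\\1&1/a\end{smallmatrix}\right)$. So (\ref{J-conv}) yields
\[
\alpha a^{\alpha-2}\le(a+1/a)^\alpha-a^\alpha\le\tfrac12J(\Omega_1,1).
\]
Letting $a\to\infty$ we conclude that $\alpha\le2$.

\smallskip
\emph{The case $p>1$.} Let $d=2$, let $V:\mathbb C^2\to\mathbb C^2\oplus\mathbb C$ be the
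embedding, and let $C=\Omega^{1/2}V$. Then $C^*C=\rho$, and therefore
$(CC^*)^{p-1}=C\rho^{p-2}C^*$. As $\delta\to0$ we have $S^2\to VV^*$, so
\[
S^{-1}(S\Omega S)^pS^{-1}=\Omega^{1/2}(\Omega^{1/2}S^2\Omega^{1/2})^{p-1}\Omega^{1/2}
\ \longrightarrow\ \Omega V\rho^{p-2}V^*\Omega .
\]
Note that $V^*\Omega\hat\sigma^{-q}\Omega V=\rho\sigma^{-q}\rho+bb^*$. Using
$\Tr(WW^*)^z=\Tr(W^*W)^z$ with $W=\hat\sigma^{-q/2}\Omega V\rho^{p/2-1}$, we obtain
\[
J=\Tr\big(K+\rho^{p/2-1}bb^*\rho^{p/2-1}\big)^z-\Tr K^z,\qquad
K=\rho^{p/2}\sigma^{-q}\rho^{p/2}.
\]
This expression is continuous and does not involve $c$. Every pair $(\rho,b)$ occurs for
large $c$. By (\ref{J-conv}), $J$ is therefore a convex function of $(\rho,\sigma,b)$ on
the set $\rho>0$, $\sigma>0$, $b\in\mathbb C^2$. The same is true for
\[
\lim_{\lambda\to0}\frac{J(\rho,\sigma,\lambda b)}{z\lambda^2}
=b^*L(\rho,\sigma)^{-1}b,
\]
where
\[
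L(\rho,\sigma)=\rho^{1-p/2}\big(\rho^{-p/2}\sigma^q\rho^{-p/2}\big)^{z-1}\rho^{1-p/2}.
\]
For each $v\in\mathbb C^2$ the function
\[
v^*L(\rho,\sigma)v=\max_b\big[2\,\mathrm{Re}\,v^*b-b^*L(\rho,\sigma)^{-1}b\big]
\]
is concave, being a partial maximum of a jointly concave function. A nonnegative concave
function on a half-line is nondecreasing. Hence $L$ is nondecreasing in each argument
with respect to the operator order.

Since $L(rI,sI)=r^{2-\alpha}s^{q(z-1)}I$, it follows that $\alpha\le2$ and $z\ge1$.
Suppose that $z>1$. Take $\rho=\diag(1,2)$ and $v=(1,1)^{\top}/\sqrt2$, and let
$\sigma\to vv^*$ in the inequality $L(I,\sigma)\le L(\rho,\sigma)$. The left side tends to
$vv^*$. The right side tends to a rank one operator whose range is spanned by
$\rho^{1-p}v$. So $\rho^{1-p}v$ must be proportional to $v$, which is false for $p>1$.

Thus $z=1$ and $\alpha\le2$. The remaining point $(\alpha,z)=(2,1)$ is excluded by
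Proposition \ref{BS} below with $f(t)=t^2$.
\end{proof}

\subsection{The Belavkin--Staszewski entropy and the logarithmic divergences}

For matrices with a common support, the maximal $f$-divergence \cite{Mat} is
$\widehat D_f(\rho\|\sigma)=\Tr\sigma f(\sigma^{-1/2}\rho\,\sigma^{-1/2})$, computed on
this support. For $f(t)=t\ln t$ it is the Belavkin--Staszewski entropy, and for $f(t)=t^2$
it is $Q_{2,1}$. The discontinuity of these two functions is known \cite{BCGP,MH}. The
following example, which is based on Matsumoto's reverse test \cite{Mat}, shows that a
partial trace can create a discontinuity that is absent at the input.

\begin{proposition}\label{BS}
Let $f$ be strictly convex on $(0,+\infty)$, and let $\Theta$ be the partial trace over one
of two qubits. There is a continuous family $x_\delta$, $0\le\delta\le1$, of pairs of
two-qubit states with common support such that $\widehat D_f(x_\delta)$ is constant, while
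the disturbance $\widehat D_f(x_\delta)-\widehat D_f(\Theta x_\delta)$ vanishes for
$\delta>0$ and is positive at $\delta=0$.
\end{proposition}

\begin{proof}
Let $v_{1,2}=(\cos\delta,\pm\sin\delta)^\top$, $a_1=3/2$, $a_2=1/2$, and let
$x_\delta=(\rho_\delta,\sigma_\delta)$, where
\[
\rho_\delta=\tfrac12\sum_{i=1}^2a_i\,v_iv_i^*\otimes|i\rangle\langle i|,\qquad
\sigma_\delta=\tfrac12\sum_{i=1}^2v_iv_i^*\otimes|i\rangle\langle i| .
\]
Then $\widehat D_f(x_\delta)=m\doteq\frac12(f(a_1)+f(a_2))$ for all $\delta$. Let $W$ be the
matrix with columns $v_1,v_2$, and let $a=\diag(a_1,a_2)$. Tracing out the second qubit
gives $\Theta x_\delta=(\frac12WaW^*,\frac12WW^*)$. For $\delta>0$ the matrix $W$ is
invertible and $U=(WW^*)^{-1/2}W$ is unitary. Hence
\[
\widehat D_f(\Theta x_\delta)=\tfrac12\Tr WW^*Uf(a)U^*=\tfrac12\Tr Wf(a)W^*=m .
\]
For $\delta=0$ the two output states coincide, so $\widehat D_f(\Theta x_0)=f(1)<m$.
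\end{proof}

\begin{proposition}\label{log}
For all $\alpha>1$ and $z>0$ there is a classical channel with three input letters for
which the disturbance of $D_{\alpha,z}=(\alpha-1)^{-1}\ln Q_{\alpha,z}$ is not lower
semicontinuous on pairs of states.
\end{proposition}

\begin{proof}
Let the channel merge the first two letters, and let
\[
\rho_\delta=\diag(1-\delta,0,\delta),\qquad
\sigma_\delta=\diag\big(\tfrac12(1-\delta^\beta),\tfrac12(1-\delta^\beta),\delta^\beta\big).
\]
At $\delta=0$ the input and output values of $Q_{\alpha,z}$ are $2^{\alpha-1}$ and $1$. For
$\delta>0$ the third letter contributes $1$ to both, so their limits as $\delta\to0^+$ are
$2^{\alpha-1}+1$ and $2$. Finally, $(2^{\alpha-1}+1)/2<2^{\alpha-1}$.
\end{proof}

\begin{remark}
For $0<\alpha<1$ the data processing range is $z\ge\max\{\alpha,1-\alpha\}$ \cite{Zhang}.
There the function
$Q_{\alpha,z}(\rho\|\sigma)=\|\rho^{\frac{\alpha}{2z}}\sigma^{\frac{1-\alpha}{2z}}\|_{2z}^{2z}$
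is continuous by (\ref{BKS}) and H\"older's inequality, and so is its disturbance. This is
why we consider only orders $\alpha>1$.
\end{remark}

\section{Applications}

In Sections 4.1 and 4.2, $F$ is any of the functions in Theorem \ref{main}.

\subsection{Discontinuity jumps and uniform preservation of convergence}

For $F=D$, Proposition 1 in \cite{Sh} bounds the output jump along a strongly convergent
sequence of quantum operations. The following identity controls all admissible maps at
once.

\begin{corollary}\label{jumps}
If $x_n\to x_0$ in $\Pp(\Hs_A)$ and $F(x_0)<+\infty$, then
\[
\limsup_{n\to\infty}\ \sup_\Phi\,|F(\Phi x_n)-F(\Phi x_0)|
=\limsup_{n\to\infty}F(x_n)-F(x_0),
\]
where the supremum is over all admissible maps from $A$ to all systems. In particular, if
$F(x_n)\to F(x_0)$, then $F(\Phi x_n)\to F(\Phi x_0)$ uniformly in $\Phi$.
\end{corollary}

\begin{proof}
Denote the right side by $j$. The identity map shows that the left side is at least $j$.
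For the converse we may assume that $j$ and all the values $F(x_n)$ are finite. Let
$\{\Phi_n\}$ be any sequence of admissible maps, and put
$d_n=F(\Phi_nx_n)-F(\Phi_nx_0)$. Theorem \ref{main}A with $y_n=\Phi_nx_0$ gives
$\limsup d_n\le j$. The same claim for the constant input sequence $x_0$ and
$y_n=\Phi_nx_n$ gives $\liminf d_n\ge0$. So $\limsup|d_n|\le j$ for every choice of
$\{\Phi_n\}$.
\end{proof}

Convergence to a finite positive limit is not affected by taking logarithms. So, in spite
of Proposition \ref{log}, trace-preserving admissible maps preserve the convergence to a
finite value of the sandwiched R\'enyi divergences of states for $1<\alpha\le2$, and of the
Petz R\'enyi divergences for $1<\alpha<2$.

\subsection{The disturbance minimized over a family of maps}

An infimum of lower semicontinuous functions need not be lower semicontinuous. For the
disturbances in Theorem \ref{main} it always is.

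\begin{corollary}\label{family}
Let $\F$ be any nonempty family of admissible maps from $A$, possibly to different systems,
and let $F_\F(x)=\sup_{\Phi\in\F}F(\Phi x)$. Then $F-F_\F$ is lower semicontinuous on the
set $\{x\in\Pp(\Hs_A)\mid F_\F(x)<+\infty\}$.
\end{corollary}

\begin{proof}
Let $x_n\to x_0$ within this set. Choose $\Phi_n\in\F$ with
$F(\Phi_nx_n)\ge F_\F(x_n)-1/n$. Then
\[
F(x_n)-F_\F(x_n)\ge\big[\Delta^F_{\Phi_n}(x_n)+F(\Phi_nx_0)\big]-F_\F(x_0)-1/n .
\]
It remains to apply Theorem \ref{main}A with $y_n=\Phi_nx_0$.
\end{proof}

For example, the gap between $F$ and its measured version is lower semicontinuous wherever
the latter is finite, for any prescribed class of measurements. For $F=D$, pairs
$(\omega_{AB},\omega_A\otimes\omega_B)$ and measurements on $B$, the corollary recovers the
lower semicontinuity of the quantum discord established in \cite{Disc}.

\subsection{A semicontinuity bound for the relative entropy disturbance}

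For the relative entropy, Theorem \ref{main}C has a quantitative form.

\begin{proposition}\label{bound}
Let $x_0=(\rho_0,\sigma_0)$ be a pair of states with $D(x_0)<+\infty$. Let $\Phi$ be a
positive operation, and let $x$ satisfy $\|x-x_0\|\le\varepsilon$ and
$D(\Phi x)<+\infty$, where $0<\varepsilon\le1$. Then for every $k\ge1$
\[
\Delta^D_\Phi(x_0)-\Delta^D_\Phi(x)\le
\varepsilon\Big(2k+1+2\ln\frac k\varepsilon\Big)
+\int_k^\infty\Tr(\rho_0-\gamma\sigma_0)_+\frac{d\gamma}{\gamma}.
\]
The integral tends to zero as $k\to\infty$, and it vanishes if $\rho_0\le k\sigma_0$.
\end{proposition}

\begin{proof}
Let $G=G_{k,1/\varepsilon}$ be the function from case (a) of the proof of Theorem
\ref{main}. By the monotonicity of $D-G$, estimate (\ref{Lip}) and the inequality
$G\le D$,
\[
\Delta^D_\Phi(x)\ge G(x)-G(\Phi x)\ge
G(x_0)-D(\Phi x_0)-2\varepsilon\big(k+\ln(k/\varepsilon)\big).
\]
Since $e_1(\sigma_0-\gamma\rho_0)\le1$, formula (\ref{Frenkel}) shows that $D(x_0)-G(x_0)$
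exceeds the integral in the statement by at most $\varepsilon$. That integral is the tail
of a convergent one, because $D(x_0)<+\infty$.
\end{proof}

If $\rho_0\le k\sigma_0$, the bound is of order $\varepsilon\ln(1/\varepsilon)$, and this
order cannot be improved. Indeed, let $\Phi$ be the trace on a qubit,
$\sigma=\sigma_0=I/2$, $\rho_0=\diag(1,0)$ and $\rho=\diag(1-\varepsilon/2,\varepsilon/2)$.
Then the left side is the binary entropy of $\varepsilon/2$.

\section{Concluding remarks and open questions}

The lower semicontinuity of the relative entropy disturbance turns out to require neither
complete positivity nor Donald's identity. On the other hand, monotonicity, lower
semicontinuity and additivity over direct sums, which are the first three properties listed
in \cite[Section 5]{Sh}, do not suffice for it. The function $\Qs$ with $\alpha>2$ has all
three \cite{Jen}, but its jumps violate the convexity condition (\ref{J-conv}).

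Two questions are not settled here.
\begin{itemize}
\item Does case (b) of Theorem \ref{main} hold for normal functionals on an arbitrary von
Neumann algebra? Our proofs of Lemmas \ref{test} and \ref{Bregman} use finite rank
projectors.
\item For which of the parameters excluded by Theorem \ref{sharp} do channels still
preserve the convergence of $Q_{\alpha,z}$ to a finite value? Proposition \ref{BS} shows
that even this weaker property fails at $(\alpha,z)=(2,1)$.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Sh} M.E. Shirokov, Lower semicontinuity of relative entropy disturbance and its
consequences, Sb. Math. \textbf{215}:11 (2024), 1549--1581. Numbering refers to the
preprint arXiv:2302.04809.

\bibitem{REC} M.E. Shirokov, Quantum relative entropy: general convergence criterion and
preservation of convergence under completely positive linear maps, arXiv:2205.10341.

\bibitem{AD} K.M.R. Audenaert, N. Datta, $\alpha$-$z$-R\'enyi relative entropies,
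J. Math. Phys. \textbf{56} (2015), 022202.

\bibitem{MDSFT} M. M\"uller-Lennert, F. Dupuis, O. Szehr, S. Fehr, M. Tomamichel, On quantum
R\'enyi entropies: a new generalization and some properties, J. Math. Phys. \textbf{54}
(2013), 122203.

\bibitem{WWY} M.M. Wilde, A. Winter, D. Yang, Strong converse for the classical capacity of
entanglement-breaking and Hadamard channels via a sandwiched R\'enyi relative entropy,
Commun. Math. Phys. \textbf{331} (2014), 593--622.

\bibitem{Petz} D. Petz, Quasi-entropies for finite quantum systems, Rep. Math. Phys.
\textbf{23} (1986), 57--65.

\bibitem{Zhang} H. Zhang, From Wigner--Yanase--Dyson conjecture to Carlen--Frank--Lieb
conjecture, Adv. Math. \textbf{365} (2020), 107053.

\bibitem{MHR} A. M\"uller-Hermes, D. Reeb, Monotonicity of the quantum relative entropy under
positive maps, Ann. Henri Poincar\'e \textbf{18} (2017), 1777--1788.

\bibitem{Beigi} S. Beigi, Sandwiched R\'enyi divergence satisfies data processing inequality,
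J. Math. Phys. \textbf{54} (2013), 122202.

\bibitem{Jen} A. Jen\v{c}ov\'a, R\'enyi relative entropies and noncommutative $L_p$-spaces,
Ann. Henri Poincar\'e \textbf{19} (2018), 2513--2542.

\bibitem{Fr} P.E. Frenkel, Integral formula for quantum relative entropy implies data
processing inequality, Quantum \textbf{7} (2023), 1102.

\bibitem{BLT} M. Berta, L. Lami, M. Tomamichel, Continuity of entropies via integral
representations, arXiv:2408.15226.

\bibitem{CFLS} R. Correa da Silva, M.B. Fr\"ob, G. Lechner, L. Sangaletti, Integral
representations of $f$-divergences for general von Neumann algebras, arXiv:2607.05195.

\bibitem{HMT} F. Hiai, M. Mosonyi, M. Tomamichel, Hockey stick $f$-divergences,
arXiv:2607.08760.

\bibitem{Kos} H. Kosaki, Relative entropy of states: a variational expression, J. Operator
Theory \textbf{16} (1986), 335--348.

\bibitem{Hiai} F. Hiai, Quantum $f$-divergences in von Neumann algebras I. Standard
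$f$-divergences, arXiv:1805.02050.

\bibitem{FL} R.L. Frank, E.H. Lieb, Monotonicity of a relative R\'enyi entropy,
J. Math. Phys. \textbf{54} (2013), 122201.

\bibitem{BKS} M.Sh. Birman, L.S. Koplienko, M.Z. Solomyak, Estimates for the spectrum of the
difference between fractional powers of two self-adjoint operators, Soviet Math. (Iz. VUZ)
\textbf{19}:3 (1975), 1--6.

\bibitem{Ando} T. Ando, Comparison of norms $|||f(A)-f(B)|||$ and $|||f(|A-B|)|||$,
Math. Z. \textbf{197} (1988), 403--409.

\bibitem{Lin} G. Lindblad, Expectations and entropy inequalities for finite quantum systems,
Commun. Math. Phys. \textbf{39} (1974), 111--119.

\bibitem{HT} C. Hirche, M. Tomamichel, Quantum R\'enyi and $f$-divergences from integral
representations, Commun. Math. Phys. \textbf{405} (2024), 208.

\bibitem{CT} R.Y. Chen, J.A. Tropp, Subadditivity of matrix $\varphi$-entropy and
concentration of random matrices, Electron. J. Probab. \textbf{19} (2014), no. 27.

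\bibitem{PV} J. Pitrik, D. Virosztek, On the joint convexity of the Bregman divergence of
matrices, Lett. Math. Phys. \textbf{105} (2015), 675--692.

\bibitem{Hein} O. Hein\"avaara, Tracial joint spectral measures, arXiv:2310.03227.

\bibitem{YG} G. Yoeli, G. Gour, A half-page proof of Frenkel's integral formula,
arXiv:2612.06196.

\bibitem{Mat} K. Matsumoto, A new quantum version of $f$-divergence, arXiv:1311.4722.

\bibitem{BCGP} A. Bluhm, \'A. Capel, P. Gondolf, A. P\'erez-Hern\'andez, Continuity of quantum
entropic quantities via almost convexity, IEEE Trans. Inf. Theory \textbf{69} (2023),
5869--5901.

\bibitem{MH} M. Mosonyi, F. Hiai, Some continuity properties of quantum R\'enyi divergences,
arXiv:2209.00646.

\bibitem{Disc} M.E. Shirokov, Correlation measures of a quantum state and information
characteristics of a quantum channel, arXiv:2304.05388.

\end{thebibliography}

\end{document}
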